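# Worst-case Growth in Discrete-time Adaptive Control of Linear Plants via Directional Forgetting: Limits of the Concurrent Learning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuruhara and Ito proposed an adaptive controller that combines directional forgetting with concurrent learning. They stated that it is uniformly ultimately bounded (UUB) under bounded disturbances, with a bound that improves as the forgetting factor $\mu$ increases. We show that no such bound exists. We consider linear single-input single-output plants with $n$ parameters and $0<\mu<1$, and keep the estimated input gain away from zero by projection. The worst case is taken over disturbances and references of a fixed, arbitrarily small amplitude. With the adaptation gain those authors recommend, the logarithm of the worst-case output peak over $N$ steps equals $\frac{N^2}{8n}\ln\frac1{1-\mu}+O(N\ln N)$, even if learning is initially complete. With a gain between two positive constants, the peak is still at least exponential in $N$ for open-loop unstable plants. For minimum-phase plants, deleting the concurrent learning term reduces the peak to $\exp O(\sqrt N\ln N)$. For first-order plants, we also construct one summable disturbance and reference that make the output unbounded.

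## 1 Introduction

The normalized gradient (NG) adaptive controller stabilizes minimum-phase linear plants without disturbances [2], but its parameters need not converge without persistent excitation. Concurrent learning (CL) relaxes this requirement by reusing stored data [3, 4]. Directional forgetting (DF) keeps the stored information bounded by discounting it only along the current regressor [5, 7]. It has been used in continuous-time adaptive control [6, 8].

Disturbances make the problem harder. Without excitation, they can cause parameter drift [11], bursts [10, 12] and unbounded outputs [9]. Uniform bounds can be recovered by projection onto a known compact parameter set [13]. For a scalar plant with known input gain, even the minimax peak is known [14].

Tsuruhara and Ito [1] proposed that DF-based CL (DF-CL) gives robustness with no prior bound on the parameters or the disturbance. Their Theorem 1 bounds the disturbance stored in the memory, and their Theorem 2(b) asserts UUB. Two steps of their argument fail. Their Lemma 1 bounds a rank-one matrix below by $\mu I$. Their Lemma 4 infers boundedness from finiteness at each time. These gaps leave open whether the conclusion can be repaired, and whether the memory at least improves on NG.

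This paper answers both questions negatively. For linear plants, $0<\mu<1$, and worst-case disturbances and references of amplitude $W$, the contributions are as follows.

1) For the gain recommended in [1], the log-peak is $\frac{N^2}{8n}\ln\frac1{1-\mu}+O(N\ln N)$ (Theorem 2). The leading term does not depend on $W$ or on the plant coefficients.

2) For a gain between two positive constants and an open-loop unstable plant, the parameter error has exact order $WN$ and the peak is at least $e^{cWN}$ (Theorem 3).

3) For minimum-phase plants, the NG peak is subexponential (Theorem 4). For first-order plants, DF-CL can be destabilized by summable signals, which NG tolerates (Theorem 5).

4) For unstable first-order plants, UUB can fail even when the regressors are never small and the information matrix is uniformly positive definite (Section 5).

Letting a disturbance imitate a false parameter is a classical idea [11, 12]. The new ingredients are a quantitative erasure of the DF memory, a linear drift driven by that memory, and the resulting closed-loop growth rates. To our knowledge, these rates were not previously known.

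Section 2 formulates the problem, and Section 3 describes the controllers. Section 4 contains the theorems and proofs. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\preceq$ for the semidefinite order. A superscript $+$ denotes the next time step. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the plant, the design constants and the initial information matrix. They never depend on $N$, and depend on $W$ only where stated. We write $x\asymp x'$ if $cx'\le x\le Cx'$.

**Definition 1.** The loop is UUB at amplitude $W$ if there are $B,T$ such that $|y(k)-y_m(k)|\le B$ for all $k\ge T$ and all disturbances $w$ and references $y_m$ bounded by $W$.

### 2.2 Problem Formulation

Consider the linear plants
$$
y(k+1)=\sum_{i=0}^{p-1}a_iy(k-i)+\sum_{i=0}^{d}b_iu(k-i)+w(k)=\theta^T\phi(k)+w(k),\tag{1}
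$$
where $0\le d<p$. They have $n=p+d+1$ parameters and belong to the class studied in [1]. The state $\chi(k)$ consists of all entries of $\phi(k)$ except $u(k)$. The plant is *at rest* if $\chi=0$. Coordinate vectors in parameter space are denoted by $e_{a_i}$ and $e_{b_i}$.

The plant is *unstable* if it has a pole of modulus greater than one. It is *minimum phase* if all roots of $\sum_i b_iz^{d-i}$ lie in the open unit disc.

**Assumption 1.** There is a known $\underline g>0$ with $b_0>\underline g$.

**Assumption 2.** $|w(k)|\le W$ and $|y_m(k)|\le W$ for all $k$, where $0<W\le1$.

**Assumption 3.** Initially the plant is at rest and $y_m(0)=0$. The estimator of Section 3 satisfies $\hat\theta(0)=\theta$, $\Omega(0)\succ0$ and $M(0)=\Omega(0)\theta$.

Let $\tilde\theta=\hat\theta-\theta$. We study
$$
P_N=\sup_{w,y_m}\max_{k\le N}|y(k)|,\qquad \Theta_N=\sup_{w,y_m}\max_{k\le N}\|\tilde\theta(k)\|.
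$$

**Remark 1.** Assumption 3 says that the rank condition of [1] holds and learning is complete. This state is reached from an empty memory and $\hat\theta=\theta$ by any disturbance-free experiment of full rank that ends at rest. The first-order reference model of [1] produces any admissible $y_m$ from a command of size $O(W)$.

## 3 Methods under study

### 3.1 Concurrent learning estimation

Fix $\alpha>0$ and $\mu\in(0,1)$. Put
$$
m^2=\alpha+\|\phi\|^2,\qquad \psi=\phi/m,\qquad q=\hat\theta^T\phi-y^+.
$$
Once the rank condition holds, the DF-CL estimator of [1] is
$$
\Omega^+=(I-U)\Omega+\psi\psi^T,\qquad M^+=(I-U)M+\frac{\phi y^+}{m^2},\qquad U=\mu\frac{\Omega\phi\phi^T}{\phi^T\Omega\phi},\tag{2}
$$
$$
\hat\theta^+=\Pi\Big[\hat\theta-\eta\frac{\phi q}{m^2}-\eta(\Omega\hat\theta-M)\Big].\tag{3}
$$
We have added two conventions: $U=0$ when $\phi=0$, and $\Pi$ replaces $\hat b_0$ by $\max(\hat b_0,\underline g)$. A parameter is *feasible* if $\Pi$ fixes it.

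Let $L=2\|\psi\|^2+\lambda_{\max}(\Omega)$. The range allowed in [1] is $0<\eta L<2$. We allow any causal rule with $\eta L\le\kappa$, for a fixed $\kappa\in[1,2)$, of either of two types.

- A *proportional gain* satisfies $\eta L\ge\kappa_0>0$. This includes $\eta=1/L$, the choice recommended in [1, Remark 3].
- A *capped gain* satisfies $0<\underline\eta\le\eta\le\bar\eta<\infty$. By Lemma 1 below, this includes all sufficiently small constant gains.

The NG estimator is (3) without its last term, with a constant $\eta\in(0,2)$.

### 3.2 Indirect adaptive controller

For $|\gamma_e|<1$, the controller of [1] solves
$$
\hat\theta^T\phi=\gamma_ey+\nu,\qquad \nu(k)=y_m(k+1)-\gamma_ey_m(k),\tag{4}
$$
for $u(k)$. With $\theta_*=\theta-\gamma_ee_{a_0}$, equations (1) and (4) give
$$
q=\nu-w-\theta_*^T\phi,\qquad \|\chi^+\|\le C(1+\|\hat\theta\|)\|\chi\|+C(|w|+|\nu|).\tag{5}
$$

We construct trajectories by prescribing $u$ and $y$. The closed loop reproduces them when $w$ is defined by (1) and $\nu$ by (4). It then suffices to check that $w$ and $\nu$ are small, because the $\ell^\infty$ and $\ell^1$ norms of $y_m$ are at most $(1-|\gamma_e|)^{-1}$ times those of $\nu$.

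**Remark 2.** In place of $\Pi$, [1] uses a dead zone on $\hat b_0$. The trajectories constructed for Theorems 2 and 3 and in Section 5 have $\phi\ne0$ and $\hat b_0>\underline g$ up to their peak. These lower bounds therefore apply to the original controller. The output upper bounds and Theorem 5 use our conventions.

## 4 Stability analysis

The analysis has four parts. We a) derive energy inequalities and show how the memory can be erased, b) treat proportional gains, c) treat capped gains, and d) compare DF-CL with NG. Assumptions 1–3 hold in all theorems.

### 4.1 Energy inequalities for CL

Define $z=\Omega^{-1}M$, $H=\Omega+\psi\psi^T$, and
$$
f_k(\vartheta)=(\vartheta-z)^T\Omega(\vartheta-z),\qquad h_k(\vartheta)=f_k(\vartheta)+\frac{(\phi^T\vartheta-y^+)^2}{m^2},\qquad F=f_k(\hat\theta).
$$
Then (3) is a projected gradient step on $h_k/2$, and $0\preceq\eta H\preceq\kappa I$. Before projection, for any $\vartheta$,
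$$
\hat\theta^+-\vartheta=(I-\eta H)(\hat\theta-\vartheta)+\eta\Omega(z-\vartheta)+\eta\frac{\phi(y^+-\phi^T\vartheta)}{m^2}.\tag{6}
$$

The eigenvalue bound in Lemma 1 is known [5, 7]. Lemma 2 adapts standard estimates for gradient descent.

**Lemma 1.** Let $\bar\Omega=(I-U)\Omega$.

(a) The map $\Omega\mapsto\bar\Omega$ is order preserving and positively homogeneous. Moreover,
$$
(1-\mu)\Omega\preceq\bar\Omega\preceq\Omega,\qquad \det\bar\Omega\ge(1-\mu)\det\Omega,\qquad \Omega(k)\preceq\bar\lambda I,
$$
where $\bar\lambda=\max(\|\Omega(0)\|,1/\mu)$.

(b) $z^+=z+(\Omega^+)^{-1}\phi(y^+-\phi^Tz)/m^2$, and $f_{k+1}\le h_k$.

*Proof.* The case $\phi=0$ is trivial. Otherwise,
$$
x^T\bar\Omega x=(1-\mu)x^T\Omega x+\mu\min_t(x+t\phi)^T\Omega(x+t\phi).
$$
This gives monotonicity, homogeneity and the two-sided bound. Also $\det(I-U)=1-\mu$. The update maps $\bar\lambda I$ to a matrix below $\bar\lambda I$, so monotonicity completes (a).

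Since $(I-U)M=\bar\Omega z$, the point $z^+$ minimizes the nonnegative quadratic
$$
(\vartheta-z)^T\bar\Omega(\vartheta-z)+(\phi^T\vartheta-y^+)^2/m^2.
$$
This quadratic is at most $h_k$ and equals $f_{k+1}$ plus its minimum value. This proves (b). ∎

**Lemma 2.** For every feasible $\vartheta$,
$$
\|\hat\theta^+-\vartheta\|^2\le\|\hat\theta-\vartheta\|^2-c\eta\big(\psi^T(\hat\theta-\vartheta)\big)^2+C\eta h_k(\vartheta).\tag{7}
$$
In addition,
$$
F^++\frac{2-\kappa}{\eta}\|\hat\theta^+-\hat\theta\|^2\le F+\frac{q^2}{m^2}.\tag{8}
$$
Inequality (7) also holds for NG, with $f_k=0$.

*Proof.* Let $\vartheta_0$ minimize $h_k$, and put $G=H(\hat\theta-\vartheta_0)$. Let $X$ and $Y$ be the $H$-seminorms of $\hat\theta-\vartheta_0$ and $\vartheta-\vartheta_0$. Since $\Pi$ is nonexpansive,
$$
\|\hat\theta^+-\vartheta\|^2\le\|\hat\theta-\eta G-\vartheta\|^2\le\|\hat\theta-\vartheta\|^2-\eta(2-\kappa)X^2+2\eta XY.
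$$
We have $Y^2\le h_k(\vartheta)$ and $|\psi^T(\hat\theta-\vartheta)|\le X+Y$. Young's inequality gives (7).

For $\Delta=\hat\theta^+-\hat\theta$, the projection inequality gives $\eta G^T\Delta\le-\|\Delta\|^2$. Hence
$$
F^+\le h_k(\hat\theta^+)=h_k(\hat\theta)+2G^T\Delta+\Delta^TH\Delta\le F+\frac{q^2}{m^2}-\frac{2-\kappa}{\eta}\|\Delta\|^2.\qquad∎
$$

By (5), bounded $w$ and $\nu$ give bounded $q/m$, however large the output is. If $\eta$ is also bounded during $t$ steps, (8) and the Cauchy–Schwarz inequality give
$$
\|\hat\theta(k+t)-\hat\theta(k)\|\le C\sqrt{t\,(F(k)+t)}.\tag{9}
$$
This limit on the speed of correction is what makes bursts long.

**Theorem 1.** For any regressor sequence,
$$
\|M(k)-\Omega(k)\theta\|^2\le\bar\lambda f_k(\theta)\le\frac{\bar\lambda}{\alpha}\sum_{i<k}w(i)^2,\qquad
\|\tilde\theta(k)\|^2\le C\sum_{j<k}\eta(j)\sum_{i\le j}w(i)^2.
$$

*Proof.* We have $f_0(\theta)=0$ and $f_{k+1}(\theta)\le h_k(\theta)\le f_k(\theta)+w(k)^2/\alpha$. The first claim follows from $\Omega^2\preceq\bar\lambda\Omega$. The second follows by summing (7) with $\vartheta=\theta$. ∎

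The first bound replaces [1, Theorem 1]. Section 5 shows that its growth as $\sqrt k$ cannot be removed.

A *cycle of amplitude $\delta$* starts at rest at a time $k$. It sets $u(k)=\delta$ and $y(k+d+1)=\delta$, with all other inputs and outputs zero. Its $n$ regressors are $\delta$ times the $n$ coordinate vectors, and it ends at rest at time $k+n$.

**Lemma 3.** (a) If $\lambda I\preceq\Omega\preceq\lambda'I$ before a cycle, then after it
$$
\big((1-\mu)\lambda+\delta_*\big)I\preceq\Omega\preceq\big((1-\mu)\lambda'+\delta_*\big)I,\qquad \delta_*=\frac{\delta^2}{\alpha+\delta^2}.
$$

(b) Run a fixed number of cycles from a fixed estimator state, and replace the very last output by a fixed value $y_f$. As $\delta\to0$:

- $z$ changes by $o(1)$;
- each step increases $\|\tilde\theta\|$ by at most $\eta\|\Omega\|\|z-\theta\|+o(1)$;
- $w$ and $\nu$ are $o(1)$, except that the last value of $w$ is $y_f+o(1)$.

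*Proof.* A coordinate regressor changes only the corresponding entry of a diagonal $\Omega$. Monotonicity then gives (a). Over a fixed number of steps, $\Omega$ is bounded below and $\eta$ is bounded above, uniformly in $\delta$. Part (b) follows from Lemma 1(b), (6), (1) and (4). ∎

We call cycles *negligible* when $\delta$ is chosen last, so that these errors are smaller than any tolerance needed. Negligible cycles shrink $\Omega$ geometrically and leave $z$ almost fixed.

### 4.2 Exact growth for a proportional gain

**Theorem 2.** For every plant (1), every proportional gain and every $W\in(0,1]$,
$$
\ln P_N=\frac{N^2}{8n}\ln\frac1{1-\mu}+O(N\ln N),
$$
where the implied constant may depend on $W$. The lower bound is attained at time $N$ by one disturbance pulse, with all other values of $w$ and $y_m$ exponentially small in $N$. In particular, the loop is not UUB.

*Proof.* Put $\ell=\ln\frac1{1-\mu}$. Constants in this proof may depend on $W$.

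*Upper bound.* Lemma 1 gives $\lambda_{\max}(\Omega(k))\ge(\det\Omega(k))^{1/n}\ge ce^{-\ell k/n}$. Thus $\eta(k)\le Ce^{\ell k/n}$. Also $\eta\le C$ whenever $\|\chi\|\ge1$.

Fix $k_1\le N$, and let $k_0\le k_1$ be the last time with $\|\chi\|<1$. All gains up to time $k_1$ are at most $Ce^{\ell k_0/n}$. Theorem 1 gives $\|\hat\theta\|\le CNe^{\ell k_0/(2n)}$ up to that time. By (5),
$$
\ln(1+\|\chi(k_1)\|)\le(N-k_0)\frac{\ell k_0}{2n}+O(N\ln N)\le\frac{\ell N^2}{8n}+O(N\ln N).
$$

*Lower bound.* Let $N$ be large, and put $j=\lfloor N/(2n)\rfloor$, $k_0=jn$, $\rho=e^{-\ell j/2}$ and $s=W/2$. Run $j$ negligible cycles, ending with $y(k_0)=\rho$. By Lemma 3, the eigenvalues of $\Omega(k_0)$ have order $\rho^2$. Both $z$ and $\hat\theta$ equal $\theta+o(1)$.

Next prescribe $u(k_0)=N^2\rho^2$ and $y(k_0+1)=s$. At this step,
$$
w=s+O(\rho),\qquad \nu=O(\rho),\qquad q=-s+O(\rho),\qquad \eta\asymp\rho^{-2}.
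$$
Therefore
$$
\hat\theta(k_0+1)=\theta+t_0(\rho^{-1}e_{a_0}+N^2e_{b_0})+o(1),\qquad t_0\asymp1,
$$
and $F(k_0+1)\le C$ by (8). From now on take $w=\nu=0$.

We prove by induction that
$$
|y(k)|\ge s,\qquad \|\chi(k)\|\le(2+2/b_0)|y(k)|\qquad(k_0<k\le N).\tag{10}
$$
This holds at $k_0+1$. While it holds, $\eta\le C$, so by (9) the estimate moves by $O(N)$. Thus $\hat a_0\asymp\rho^{-1}$, $\hat b_0\asymp N^2$, and all other entries are $O(N)$.

Equation (4) now gives $|u|\ge c|y|/(\rho N^2)$, which is much larger than $\|\chi\|$. Since $y^+=b_0u+O(\|\chi\|)$,
$$
|y^+|\ge\frac{b_0}{2}|u|\ge\frac{c|y|}{\rho N^2},\qquad
\|\chi^+\|\le|y^+|+|u|+\|\chi\|\le\Big(2+\frac2{b_0}\Big)|y^+|.
$$
This proves (10). Multiplying the growth factors gives
$$
\ln|y(N)|\ge\ln s+(N-k_0-1)\Big(\frac{\ell j}{2}-O(\ln N)\Big)=\frac{\ell N^2}{8n}-O(N\ln N).\qquad∎
$$

### 4.3 Exponential growth for a capped gain

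Theorem 2 exploits the large gain that follows erasure. With a capped gain, the memory can instead drive $\hat b_0$ to order $WN$. This nearly switches off the feedback.

**Lemma 4.** Let the plant be unstable and the gain capped. Fix $C_1$, on which the constants below may depend. Let $s\in(0,1]$, and let $R$ exceed a sufficiently large constant. Suppose that at some time
$$
\hat b_0\ge R,\qquad F\le C_1R,\qquad \|\chi\|\le C_1s,
$$
and all other entries of $\hat\theta$ have modulus at most $C_1$. Then, with $\nu=0$ and a suitable $|w|\le Cs$, the modulus of the output reaches $se^{cR}$ within $R$ steps. Until then, $\hat b_0\ge R/2$.

*Proof.* Let $A$ be the open-loop matrix of $\chi$. Choose $\varrho>1$ below its spectral radius and different from the moduli of its eigenvalues. Split $\chi=\chi_++\chi_-$ along the invariant subspaces for eigenvalues outside and inside the circle of radius $\varrho$. For suitable Euclidean norms on these subspaces, $Q(\chi)=|\chi_+|^2-|\chi_-|^2$ satisfies
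$$
Q(A\chi)\ge\varrho^2Q(\chi)+c\|\chi\|^2.
$$
Take a unit vector $\chi_0$ in the expanding subspace. It lies in the range of $A^d$, so its input entries vanish.

Fix a small constant $\varepsilon>0$. As long as $\hat\theta$ has moved by at most $\varepsilon R$, we have $\hat b_0\ge R/2$, and (4) gives $|u|\le C\varepsilon\|\chi\|$.

For $p$ steps, choose $w$ so that the outputs fill the state with the output entries of $s\chi_0$. This needs $|w|\le Cs$ and gives $\chi=s\chi_0+O(\varepsilon s)$. Hence $Q(\chi)\ge cs^2$. Then take $w=0$. For small $\varepsilon$, each further step satisfies $Q(\chi^+)\ge\varrho^2Q(\chi)$.

By (9) and induction, the estimate moves by at most $\varepsilon R$ during $\lfloor c_2R\rfloor$ steps, for some constant $c_2\in(0,1]$. So $\|\chi\|$ reaches $cs\varrho^{c_2R}$. Each input is small compared with the state that produced it, so the largest signal during this interval is an output. ∎

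**Theorem 3.** Let the plant be unstable and the gain capped. For every $W\in(0,1]$ and all $N\ge N_0(W)$,
$$
cWN\le\Theta_N\le CWN,\qquad cWN\le\ln P_N\le N\ln(CN).
$$
The peak giving the lower bound occurs after time $N/3$, so the loop is not UUB.

*Proof.* The upper bounds follow from Theorem 1 and (5). For the lower bounds, put $s=c_0W$ and $\tau=K/(sN)$. The constants $c_0\le1$ and $K\ge2$ are fixed below.

*1) Erasure.* Run $O(\ln N)$ negligible cycles until $\Omega\preceq N^{-20}I$. Follow them by one cycle of amplitude $N^{-5}$, and then by one negligible cycle ending with $y(k_0)=s$. Lemma 3 and Theorem 1 give, at time $k_0$,
$$
\epsilon I\preceq\Omega\preceq(1+CN^{-10})\epsilon I,\quad \epsilon\asymp N^{-10},\quad f_{k_0}(\theta)=O(N^{-10}),\quad \tilde\theta=O(N^{-5}).\tag{11}
$$

*2) False data.* Let $J=\lfloor N/(2p)\rfloor$. Choose signs with $\sigma_0=1$ and $\sigma_j\sigma_{j+1}=(-1)^j$. For $Jp$ steps prescribe
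$$
y(k_0+jp)=\sigma_js,\qquad y(k)=0\ \text{at other times},\qquad u(k)=\tau y(k+1).
$$
These data fit $\theta^\dagger=\tau^{-1}e_{b_0}$ exactly. By (11) and Lemma 1(b), $f_k(\theta^\dagger)=O(N^{-8})$ throughout.

Let $\mathcal P=\operatorname{span}(e_{a_{p-1}},e_{b_0})$. Since $d<p$, the last regressor of period $j$ is $\pm sv_j\in\mathcal P$, where $v_j=(1,(-1)^j\tau)^T$. Call this step a *visit*. All other regressors lie in $\mathcal P^\perp$.

Let $\Omega^\circ$ follow (2) with these regressors, starting from $\epsilon I$. It is block diagonal for $\mathcal P\oplus\mathcal P^\perp$. By Lemma 1(a), $\Omega^\circ\preceq\Omega\preceq(1+CN^{-10})\Omega^\circ$ throughout. Put $\xi=\hat\theta-\theta^\dagger$ and $H^\circ=\Omega^\circ+\psi\psi^T$. Equation (6) becomes
$$
\xi^+=(I-\eta H^\circ)\xi+O(N^{-4}).\tag{12}
$$
By induction, $\|\xi\|\le\|\xi(k_0)\|+O(N^{-3})=\tau^{-1}-b_0+O(\tau)$. Thus $\hat b_0\ge b_0-O(\tau)>\underline g$, and the projection is inactive.

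*3) Growth of the stored information.* Write the $\mathcal P$-block of $\Omega^\circ$ as $c_sX$, where $c_s=s^2/(\alpha+s^2(1+\tau^2))\asymp s^2$. A visit acts by
$$
X^+=X-\mu\frac{Xv_jv_j^TX}{v_j^TXv_j}+v_jv_j^T.
$$
After every visit, $X_{11}\ge1$. Also $X_{22}\le\epsilon/c_s+J\tau^2\le1/2$ for large $N$.

We claim that after visit $j$ we have $X_{12}=(-1)^j\beta\tau$ with $\beta\in[0,1]$. The first visit gives $\beta=1-\mu\epsilon/(c_s\|v_0\|^2)$. At a later visit,
$$
Xv_j=\big(X_{11}-\beta\tau^2,\ (-1)^j\tau(X_{22}-\beta)\big)^T,\qquad v_j^TXv_j\ge1-2\tau^2.
$$
Put $\mu'=\mu(X_{11}-\beta\tau^2)/(v_j^TXv_j)=\mu+O(\tau^2)$, which lies in $[0,1]$. Then
$$
\beta^+=1-(1-\mu')\beta-\mu'X_{22}\in[0,1],
$$
which proves the claim. Furthermore,
$$
X_{22}^+=X_{22}+\tau^2-\frac{\mu\tau^2(X_{22}-\beta)^2}{v_j^TXv_j}\ge X_{22}+\frac{1-\mu}{2}\tau^2.
$$
Since $|X_{12}|\le\tau$, we have $X\succeq\operatorname{diag}(1/2,\,X_{22}-2\tau^2)$. Therefore $X\succeq cN\tau^2I$ during the second half of the $Jp$ steps.

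For $0\le t\le\kappa$,
$$
|1-t|\le1-c_\kappa t,\qquad c_\kappa=(2-\kappa)/\kappa.\tag{13}
$$
By (12), the $\mathcal P$-component of $\xi$ therefore contracts by a factor of at most $\exp(-cs^2N^2\tau^2)=e^{-cK^2}$, up to an error $O(N^{-3})$. Fix $K$ so that this factor is at most $1/4$. At the end,
$$
\hat b_0\ge R:=\frac1{2\tau}=\frac{c_0WN}{2K}.
$$

*4) Admissibility.* By (12), the $\mathcal P^\perp$-component of $\xi$ stays bounded. In $\mathcal P$ we have $|H^\circ_{12}|\le\tau H^\circ_{11}$ and $\tau|\xi_2|\le2$. Hence (13) gives
$$
|\xi_1^+|\le(1-c_\kappa\eta H^\circ_{11})|\xi_1|+2\eta H^\circ_{11}+O(N^{-4}),\tag{14}
$$
so $|\xi_1|\le C$. Every entry of $\hat\theta$ except $\hat b_0$ is thus bounded independently of $s$ and $N$. Also $|\hat b_0u|\le3s$. It follows that $w$, $\nu$ and $q$ are $O(s)$.

*5) Burst.* By (8), $F\le1+Cs^2N\le CR$ at the end of the false data. Lemma 4 gives an output of modulus at least $se^{cR}$ within $R\le N/4$ further steps. Finally, choose $c_0$ small enough for Assumption 2. Both lower bounds follow. ∎

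### 4.4 Comparison with the normalized gradient method

The next lemma is a form of the classical argument of [2].

**Lemma 5.** For a minimum-phase plant there are a norm $|\cdot|_*$ and constants $\varepsilon_0>0$ and $\varrho_0<1$ such that
$$
|q|\le\varepsilon_0\|\phi\|\quad\Longrightarrow\quad|\chi^+|_*\le\varrho_0|\chi|_*+C(|w|+|\nu|).
$$

*Proof.* Substitute $y^+=\gamma_ey+\nu-q$ into (1) and solve for $u$. This gives
$$
\chi^+=A_0\chi+O(|q|+|w|+|\nu|),\qquad \|\phi\|\le C(\|\chi\|+|q|+|w|+|\nu|).
$$
The eigenvalues of $A_0$ lie among $0$, $\gamma_e$ and the plant zeros. Choose a norm in which $A_0$ contracts, and take $\varepsilon_0$ small. ∎

Call a step *bad* if $|q|>\varepsilon_0\|\phi\|$.

**Theorem 4.** For a minimum-phase plant, the NG controller satisfies
$$
\Theta_N\le CW\sqrt N,\qquad \ln P_N\le C(1+W\sqrt N)\ln N
$$
for all large $N$. If $w\in\ell^2$, its output is bounded.

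*Proof.* The parameter bound follows from (7). Projection can only increase $\theta_*^T\hat\theta$, because $b_0>0$. Hence (5) gives
$$
\theta_*^T(\hat\theta^+-\hat\theta)\ge\eta\frac{q(q+w-\nu)}{m^2}\ge\eta\frac{q^2-(w-\nu)^2}{2m^2}.
$$
Sum this over a subinterval of $[0,N]$ on which $\|\chi\|\ge\sqrt N$. We obtain $\sum q^2/m^2\le C(1+W\sqrt N)$. So the interval contains at most $C(1+W\sqrt N)$ bad steps.

By (5), the state enters such an interval with norm $O(N)$, and each bad step multiplies its norm by at most $C\sqrt N$. By Lemma 5, the other steps do not increase $|\chi|_*$. This proves the peak bound.

The last assertion is classical. For $w\in\ell^2$, (7) shows that $\hat\theta$ is bounded and $q/m\to0$. Only finitely many steps with $\|\phi\|\ge1$ are bad, so (5) and Lemma 5 give boundedness. ∎

The signals in Theorems 2 and 3 depend on $N$. We now give a single unbounded trajectory.

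**Theorem 5.** Let $p=1$, and use DF-CL with either type of gain. For every $\varepsilon>0$ there are $w$ and $y_m$ such that
$$
\sum_k\big(|w(k)|+|y_m(k)|\big)\le\varepsilon,\qquad \sup_k|y(k)|=\infty.
$$

*Proof.* Start at rest, with any feasible estimate and any memory with $\Omega\succ0$. For small $s>0$, we construct a finite stage that ends at rest, has $\sum(|w|+|\nu|)\le3s$, and reaches $|y|\ge1/(2s)$. Concatenating stages with $s=s_02^{-j}$ and small $s_0$ proves the theorem.

Put $\theta^\dagger=(s^{-2},b_0)^T$, and let $\delta$ be small. Constants below may depend on $s$ and the starting state, but not on $\delta$. Both types of gain are bounded below, since $L\le2+\bar\lambda$.

Run $O(\ln(1/\delta))$ negligible cycles until $\Omega\preceq\delta^4I$. By Lemma 3, $z=O(1)$ and $\hat\theta=O(\ln(1/\delta))$.

Next apply the regressors $(0,\delta/b_0)$ and $(\delta,-s^{-2}\delta/b_0)$, with next outputs $\delta$ and $0$. Both samples fit $\theta^\dagger$, so $f_k(\theta^\dagger)=O(\delta^4)$. By (7), the required $w$ and $\nu$ are $O(\delta\ln(1/\delta))$. The eigenvalues of $\Omega$ now have order $\delta^2$. Hence $z=\theta^\dagger+O(\delta)$ and $f_k(\theta)=O(\delta^2)$.

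Wait at rest with $w=\nu=0$. The memory is frozen and $z$ is feasible, so $\hat\theta\to z$. When $\hat\theta=\theta^\dagger+O(\delta)$, apply $\nu=s$ for one step. This sample also fits $\theta^\dagger$, so by (7) the estimate stays within $O(\delta)$ of it. The next two outputs are
$$
s+O(\delta),\qquad(a_0+\gamma_e-s^{-2})s+O(\delta).
$$
The second has modulus at least $1/(2s)$.

Keep $w=\nu=0$ until $|\theta^T\phi|\le s$. Then apply $w=-\theta^T\phi$, which returns the plant to rest.

It remains to show that this moment arrives. Until it does, $\|\psi\|\ge c$, $\eta\asymp1$ and $h_k(\theta)=O(\delta^2)$. Over any $T\le\delta^{-2}$ initial steps, (7) bounds $\|\hat\theta\|$ and the number of bad steps independently of $T$ and $\delta$. By (5) and Lemma 5, the output is then at most $C\varrho_0^T$. So the stage ends within a time independent of $\delta$, provided that $\delta$ is small. ∎

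## 5 Examples

Both examples are analytical and use the plant $y(k+1)=2y(k)+u(k)+w(k)$ with $\underline g<1$.

**(A) Effect of the memory and the forgetting factor.** All the theorems apply to this plant. For any fixed $W\in(0,1]$, they give the following comparison.

| Estimator | $\ln P_N$ | Output under summable $w$ and $y_m$ |
|---|---|---|
| NG | $O(\sqrt N\ln N)$ | bounded |
| DF-CL, capped gain | between $cWN$ and $N\ln(CN)$ | can be unbounded |
| DF-CL, proportional gain | $\frac{N^2}{16}\ln\frac1{1-\mu}+O(N\ln N)$ | can be unbounded |

For the values $\mu=0.1,\ 0.5,\ 0.7,\ 0.9$ tested in [1], the coefficient of $N^2$ is about $0.007,\ 0.043,\ 0.075,\ 0.144$. Stronger forgetting makes the worst case larger.

**(B) No small regressors.** The DF algorithms of [5, 7] stop forgetting below a threshold on the regressor, which prevents the erasure in Lemma 3. A threshold that is small relative to $W$ does not restore UUB.

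Use a capped gain. Put $s=c_0W$, $\tau=K/\sqrt N$ and $\omega=s^2/(\mu(\alpha+s^2))$. Start from $\hat\theta=z=\theta$ and $\Omega=\omega I$, with the small initial output $y(0)=s/\sqrt{1+\tau^2}$. Apply the false data of Theorem 3 with this amplitude for $\lfloor N/2\rfloor$ steps.

The regressors are $\pm sv_k$, where now $v_k=(1,(-1)^k\tau)^T/\sqrt{1+\tau^2}$. Thus $\Omega=\omega I$ at every step. For $\zeta=z-\theta^\dagger$ and $\xi=\hat\theta-\theta^\dagger$,
$$
\zeta^+=(I-\mu v_kv_k^T)\zeta,\qquad \xi^+=(I-\eta H)\xi+\eta\omega\zeta.
$$
By (13), both norms are $O(1/\tau)$. As in (14), $\zeta_1$ and then $\xi_1$ are $O(1)$. So $w$ and $\nu$ are $O(s)$, and Assumption 2 holds for small $c_0$.

From here on, constants may depend on $W$. Each step decreases $\|\zeta\|^2$ by $\mu(2-\mu)(v_k^T\zeta)^2$. Since $v_kv_k^T+v_{k+1}v_{k+1}^T\succeq\tau^2I$, two steps decrease it by at least $c\tau^2\|\zeta\|^2$. Hence $z_2\ge b_0-O(\tau)$ throughout, and $z_2\ge1/(2\tau)$ at the end if $K$ is large.The second coordinates satisfy
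$$
z_2^+=z_2+O(\tau),\qquad \hat b_0^+=\hat b_0-\eta\omega(\hat b_0-z_2)+O(\tau).
$$
Therefore $\hat b_0=z_2+O(\tau)$, the projection is inactive, and $F=O(1)$. At the end,
$$
\|M-\Omega\theta\|=\omega\|z-\theta\|\ge c\sqrt N.
$$
This contradicts [1, Theorem 1] and matches the order in $N$ of Theorem 1 above.

Lemma 4 now gives a peak of at least $e^{c\sqrt N}$. In that burst, $|y|$ is set to $s$ and then increases. Every regressor thus has norm at least $s/2$, and monotonicity gives $\Omega\succeq(\omega/4)I$ throughout. The same argument works for every unstable first-order plant.

## 6 Conclusion

The UUB assertion for DF-CL fails for linear plants, under disturbances and references of arbitrarily small amplitude. For $0<\mu<1$ and the recommended gain, the worst-case log-peak has the exact leading term $\frac{N^2}{8n}\ln\frac1{1-\mu}$. For unstable minimum-phase plants, a capped gain still gives an exponential peak, whereas NG gives a subexponential one.

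A factor $\ln N$ remains between the two bounds on the capped-gain log-peak at fixed $W$. We have also not treated $\mu=1$ or an identically zero reference.
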